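\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\sq}{\mathsf{s}}
\renewcommand{\paragraph}[1]{\par\vspace{0.8em}\noindent{\bfseries #1}.}

\title{PSD Representations of Signed Gaussian Mixtures:\\ Existence and Exponential Cost}
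\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Gaussian positive semi-definite (PSD) model is a Gaussian mixture whose weights may be negative, written in a form that certifies non-negativity. We ask the converse question: which non-negative signed mixtures are PSD models, and with how many base points? For centers on a lattice, we show that every mixture with positivity margin $\eps$ is exactly a PSD model with at most $\exp(C\eps^{-1/4})$ base points. This is optimal in every dimension $d\geq3$. There are mixtures of $35$ Gaussians that need $\exp(c\,\eps^{-1/4})$ base points, wherever these are placed, even to be matched within a constant factor. For general centers, we show that the answer is governed by the rational relations among them. As consequences, the quotient of two PSD models of bounded size can be a PSD model of exponential size, and we obtain a Positivstellensatz without denominators, with a sharp bound.
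\end{abstract}

\section{Introduction}

Negative weights make a mixture model more expressive, since mass can be removed as well as added. The difficulty is to keep the result non-negative. PSD models \cite{mbr20} do so by writing the function as a positive semi-definite quadratic form in a vector of features. Rudi and Ciliberto \cite{rc21} showed that, with Gaussian features, these models are closed under the sum and product rules and approximate smooth densities with few base points. They have since been used for sampling \cite{mbr22} and filtering \cite{ccgr24}.

It is observed in \cite[Remarks 1 and 2]{rc21} that Gaussian PSD models contain the mixtures with positive weights, and also some mixtures with negative ones. This leaves open how much is lost by asking for a PSD representation instead of mere non-negativity. For polynomial features the loss is real: by Hilbert's theorem, even strictly positive forms need not be sums of squares. Gaussian features behave differently. The product of two features is a Gaussian centered at the midpoint of their base points, and each center is the midpoint of infinitely many pairs. A representation may therefore use any number of auxiliary base points, whose contributions cancel.

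The closest earlier results come from real algebraic geometry. Reznick \cite{rez89} and Powers and Reznick \cite{pr19} showed that forms derived from the arithmetic-geometric inequality are sums of squares in fractional powers of the variables. They also showed that the Horn form, which has zeros, is not. On the dual side, positive definite functions on convex sets or on the positive rationals are Laplace transforms of positive measures, under mild conditions \cite{dev55,bcr84}. This suggests that enough base points should suffice under strict positivity, but gives no count. General certificates for exponential sums \cite{cs16,wjyp20} are of a different type, and use constraints or multipliers. To our knowledge, no general upper or lower bound on the number of base points was known.

In this paper we determine that number. For centers on a lattice, PSD models lose nothing outside the boundary of the cone of non-negative mixtures. However, their size can grow exponentially as this boundary is approached.

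\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
{\bfseries Centers} & {\bfseries Positive margin suffices} & {\bfseries Worst-case base points} & \\
\midrule
In $\Z$ & yes & $O(1)$ & (classical)\\[0.3em]
In $\Z^2$ & yes & $e^{c\eps^{-1/6}}\leq\cdot\leq e^{C\eps^{-1/4}}$ & (Thms.~\ref{thm:upper}, \ref{thm:lower})\\[0.3em]
In $\Z^d$, $d\geq3$ & yes & $e^{\Theta(\eps^{-1/4})}$ & (Thms.~\ref{thm:upper}, \ref{thm:lower})\\[0.3em]
Generic & no & $\infty$ if a weight is negative & (Thm.~\ref{thm:lift})
\end{tabular}
\caption{Exact PSD representations of signed mixtures with fixed centers and margin $\eps$.}
\label{tab:summary}
\end{table}

\paragraph{Contributions} The paper contains:
\begin{enumerate}[label={\em\roman*)},itemsep=0pt]
\item An exact representation theorem, with base points on an explicit grid (Sec.~\ref{sec:upper}).
\item A matching lower bound, valid for all base points and kernel parameters (Sec.~\ref{sec:lower}).
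\item A description, up to its boundary, of the cone of representable mixtures for any set of centers (Sec.~\ref{sec:lift}).
\item Consequences for the division of PSD models and for sums of squares (Sec.~\ref{sec:applications}).
\end{enumerate}

\paragraph{Summary of the results} Table~\ref{tab:summary} collects the bounds. The rate combines two effects. First, certifying a margin $\eps$ takes squares that resolve details of size $\eps^{1/4}$. The same exponent was recently announced in \cite{tb26} for the degree of polynomial certificates on the cube, where the cost is polynomial in $1/\eps$. Second, a model with $m$ base points whose tails are dominated by those of a fixed mixture can resolve details of size $1/\log m$, and no smaller. This second effect produces the exponential, and most of the work goes into proving it in both directions.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm and $e_z(x)=e^{z^\top x}$ for $z\in\C^d$, $x\in\R^d$. An {\em exponential sum} is a finite real linear combination of functions $e_\la$ with real $\la$. Products of vectors such as $\eta x$ are taken entry-wise. The letters $c,C$ denote positive constants that may change from line to line.

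\section{PSD Models and Signed Mixtures}

Let $\eta\in(0,\infty)^d$ and $k_\eta(x,x')=e^{-(x-x')^\top\operatorname{diag}(\eta)(x-x')}$. The Gaussian PSD model of \cite{rc21} with base points $X=(x_1,\dots,x_m)$ in $\R^d$ is
\[
f(x;A,X,\eta)=\sum_{i,j=1}^m A_{ij}\,k_\eta(x_i,x)\,k_\eta(x_j,x),\qquad A\succeq0 .
\]
Each term is a multiple of $k_{2\eta}(\frac{x_i+x_j}{2},x)$, so $f$ is a mixture in the following sense.

\begin{definition}[Signed mixtures and margin]
A signed mixture with a finite set of centers $\A\subset\R^d$ is a function $p=\sum_{\alpha\in\A}w_\alpha k_{2\eta}(\alpha,\cdot)$ with real weights. It has margin $\eps\in(0,1]$ if
\[
\max_\alpha|w_\alpha|\leq1\qquad\text{and}\qquad p(x)\geq\eps\sum_{\alpha\in\A}k_{2\eta}(\alpha,x)\quad\forall x\in\R^d .
\]
We denote by $\mm(p)$ the least number of base points of a Gaussian PSD model equal to $p$ on $\R^d$, over all $A$, $X$ and kernel parameters. If there is no such model, $\mm(p)=\infty$.
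\end{definition}

Up to scaling, the mixtures with a positive margin form the interior of the cone of non-negative mixtures with centers $\A$. Scaling does not change $\mm(p)$, so we do not normalize $p$ to have integral one.

\subsection{Reduction to exponential sums}

Taking out the common Gaussian factor gives
\begin{equation}\label{eq:Fp}
p(x)=k_{2\eta}(0,x)\,F_p(4\eta x),\qquad F_p=\sum_{\alpha\in\A}c_\alpha e_\alpha,\qquad c_\alpha=w_\alpha k_{2\eta}(0,\alpha).
\end{equation}
We call $G$ a {\em sum of squares on} $\la_1,\dots,\la_m$ if $G=\sum_jh_j^2$ with every $h_j$ in the real span of $e_{\la_1/2},\dots,e_{\la_m/2}$. We denote by $\sq(G)$ the least such $m$.

\begin{lemma}\label{lm:dictionary}
Let $p\neq0$ be a signed mixture and $\kappa\geq1$. There is a PSD model $f$ with base points $X$ and $p/\kappa\leq f\leq\kappa p$ if and only if there is a sum of squares $G$ on $X$ with $F_p/\kappa\leq G\leq\kappa F_p$. In particular, $\mm(p)=\sq(F_p)$.
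\end{lemma}

\begin{remark}[Auxiliary base points help]
In the variables $e^{x_1/2},e^{x_2/2}$, the sum $1+e_{(2,1)}+e_{(1,2)}-3e_{(1,1)}$ is the Motzkin polynomial \cite{mot67}. So it is not a sum of squares on integer points. It is one on half-integer points, by \cite[Cor.~3.2]{pr19}.
\end{remark}

\section{Exact Representation Power of PSD Models}

We first treat integer centers, giving an upper and a lower bound. We then reduce the general case to this one.

\subsection{Representing a mixture with positive margin}\label{sec:upper}

\begin{theorem}[Exact representation]\label{thm:upper}
Let $\A\subset\Z^d$ be finite. There is a constant $C$, depending only on $\A$ and $\eta$, with the following property. For every even $N\geq\exp(C\eps^{-1/4})$, every signed mixture $p$ with centers $\A$ and margin $\eps$ equals a Gaussian PSD model with base points $\operatorname{conv}(\A)\cap\frac1N\Z^d$. Hence, for another such constant $C'$,
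\[
\mm(p)\leq\exp(C'\eps^{-1/4}).
\]
\end{theorem}

The base points do not depend on the weights, so the matrix $A$ solves an explicit semidefinite feasibility problem.

The proof is in Appendices~\ref{app:complex} and~\ref{app:real}. We first build an approximate representation with {\em complex} base points, whose imaginary parts have size $R\approx\eps^{-1/4}$. This step follows the kernel method of \cite{ff21}, applied to third-order Taylor polynomials. We then show by duality that a real grid of mesh $e^{-CR}$ can imitate these complex points and absorb the remaining error.

\subsection{The number of base points is exponential}\label{sec:lower}

One might hope that a better choice of base points, or some tolerance in the error, would remove the exponential. Neither does.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\geq3$, let $\A$ be the set of the $35$ points of $\N_0^3\times\{0\}^{d-3}$ whose coordinates sum to at most $4$, and let $\kappa\geq1$. There is $c>0$ such that, for all small $\eps$, some signed mixture $p$ with centers $\A$ and margin $\eps$ has the following property. Every Gaussian PSD model $f$ with
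\begin{equation}\label{eq:sandwich}
p(x)/\kappa\leq f(x)\leq\kappa\,p(x)\qquad\forall x\in\R^d
\end{equation}
has at least $\exp(c\,\eps^{-1/4})$ base points. For $d=2$ and the $28$ points of $\N_0^2$ whose coordinates sum to at most $6$, the same holds with $\exp(c\,\eps^{-1/6})$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We place a small copy of the Choi--Lam polynomial \cite{cl77}, or of the Motzkin polynomial, at the origin. These are also the examples behind the exponents $4$ and $6$ in \cite{tb26}. The main tool is a Bernstein inequality with factor $\log m$ for sums of $m$ arbitrary real exponentials. It is an analogue of the Markov inequality with factor $\log m$ for polynomials with weight $e^{-|x|}$ \cite{nt86}. Our use of Blaschke products, here and in the upper bound, comes from M\"untz approximation theory (see \cite{be95}).

\begin{remark}[Relative and absolute error]
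Thm.~\ref{thm:lower} is compatible with the approximation results of \cite{rc21}, which concern absolute error on a cube. Bounds of the form \eqref{eq:sandwich} matter for inference because they survive the sum rule, the product rule and conditioning on events of arbitrarily small probability, with a controlled change of $\kappa$.
\end{remark}

\subsection{Arbitrary centers}\label{sec:lift}

Let $\A\subset\R^d$ have $n$ points and fix $\alpha_0\in\A$. The differences $\alpha-\alpha_0$ generate a free abelian group of some rank $r\leq n-1$, which may exceed $d$. Let the columns of $\mathsf G\in\R^{d\times r}$ be a basis of this group, and write $\alpha=\alpha_0+\mathsf G\alpha^\sharp$ with $\alpha^\sharp\in\Z^r$. With $c_\alpha$ as in \eqref{eq:Fp}, the {\em lift} of $p$ is the exponential sum $F_p^\sharp=\sum_\alpha c_\alpha e_{\alpha^\sharp}$ on $\R^r$.

\begin{theorem}[Characterization]\label{thm:lift}
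Every signed mixture $p\neq0$ satisfies $\mm(p)=\sq(F_p^\sharp)$. Consequently:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $p$ is a PSD model, then $F_p^\sharp\geq0$ on $\R^r$.
\item If $F_p^\sharp\geq\eps\sum_\alpha e_{\alpha^\sharp}$ on $\R^r$ for some $\eps>0$, then $p$ is a PSD model.
\item If $r=n-1$, which holds for almost every $\A$, then $p$ is a PSD model if and only if all its weights are non-negative.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rest}. For example, on the line, $k_{2\eta}(0,\cdot)-\delta k_{2\eta}(1,\cdot)+k_{2\eta}(\sqrt2,\cdot)$ has a positive margin for small $\delta>0$, but it is never a PSD model.

\section{Applications}\label{sec:applications}

We give one consequence for inference and one for polynomials. Both are proved in Appendix~\ref{app:rest}.

\subsection{Dividing PSD models}

The product of PSD models with $m_1$ and $m_2$ base points needs at most $m_1m_2$ base points \cite{rc21}. Message passing schemes such as expectation propagation \cite{min01} also remove factors by division. No bound in terms of $m_1$ and $m_2$ holds for this operation, even when the quotient is itself a PSD model.

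\begin{corollary}[Division]\label{cor:division}
Let $d=3$. There is a non-zero PSD model $f_1$ with $3$ base points such that, for each mixture $p$ constructed for Thm.~\ref{thm:lower}, the product $f_2=f_1p$ is a PSD model with $20$ base points. The quotient $p=f_2/f_1$ is a PSD model, and matching it within a factor $\kappa$ takes $\exp(c\,\eps^{-1/4})$ base points.
\end{corollary}

\subsection{Sums of squares without denominators}

P\'olya's theorem certifies that a form is positive on the simplex after multiplying it by a power of $t_1+\dots+t_n$. An exponent of order $1/\eps$ suffices \cite{pr01}. A substitution of powers can replace the multiplier, at an exponentially higher cost.

\begin{corollary}[Power substitution]\label{cor:forms}
Let $q$ be a form of degree $D$ in $n$ variables, with coefficients in $[-1,1]$, and let $q\geq\eps>0$ on the standard simplex. Then $q(s_1^{2N},\dots,s_n^{2N})$ is a sum of squares of forms for every even $N\geq\exp(C_{n,D}\,\eps^{-1/4})$. For $n=D=4$ and all small $\eps$, some such $q$ requires $N\geq\exp(c\,\eps^{-1/4})$.
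\end{corollary}

\section{Discussion}

For lattice centers, Gaussian PSD models contain every signed mixture with a positive margin. The gap between positivity and sums of squares reappears as a cost, which is $\exp(\Theta(\eps^{-1/4}))$ in the worst case from dimension three on. A signed mixture with a bounded number of components can thus be far more concise than any equivalent PSD model.

\paragraph{Future Directions} Three questions remain. $i)$ In the plane our bounds do not match: the exponent lies between $1/6$ and $1/4$. $ii)$ We have not tracked how the constants depend on the centers and on the dimension. $iii)$ The lower bound uses that all features share one kernel parameter, so it does not cover the generalized models of \cite{ccgr24}.

\newpage
\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\noindent{\Huge\bfseries Appendix}

\vspace{1em}
\begin{itemize}[itemsep=0pt]
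\item Appendix~\ref{app:notation} sets the notation for faces and complex base points.
\item Appendix~\ref{app:complex} builds an approximate representation with complex base points.
\item Appendix~\ref{app:real} passes to real base points and proves Thm.~\ref{thm:upper}.
\item Appendix~\ref{app:lower} proves Thm.~\ref{thm:lower}.
\item Appendix~\ref{app:rest} proves Lemma~\ref{lm:dictionary}, Thm.~\ref{thm:lift} and the corollaries.
\end{itemize}

\section{Notation and definitions}\label{app:notation}

We use two standard facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item The sums of squares of elements of a finite-dimensional space of real functions form a closed convex cone.
\item A non-negative univariate sum $\sum_{j=j_0}^{j_1}a_je^{ju/N}$ is a sum of squares on $j_0/N,\dots,j_1/N$.
\end{enumerate}
The second restates that a polynomial of degree at most $D$, non-negative on $(0,\infty)$, equals $\sigma_0(t)+t\sigma_1(t)$ with sums of squares $\sigma_i$ and both terms of degree at most $D$. It gives the first row of Table~\ref{tab:summary}.

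\paragraph{Faces} In Appendices~\ref{app:notation}--\ref{app:real} we fix $\A\subset\Z^d$ with $n$ points, and constants may depend on $\A$. Let
\[
P=\operatorname{conv}(\A),\qquad W=\sum_{\alpha\in\A}e_\alpha,\qquad\|G\|_W=\sup_{x\in\R^d}|G(x)|/W(x).
\]
Faces of $P$ are non-empty and include $P$. For a face $\Phi$, let $\ri\Phi$ be its relative interior, $E_\Phi$ the linear space parallel to it, $x_\Phi$ the orthogonal projection of $x$ on $E_\Phi$, and $W_\Phi=\sum_{\alpha\in\A\cap\Phi}e_\alpha$. Each $\la\in P$ lies in the relative interior of a unique face $\Phi(\la)$. If $\la$ is a convex combination with positive weights of points $\la_i\in P$, then $\Phi(\la)$ contains every $\Phi(\la_i)$.

\paragraph{Complex base points} For a finite set $\Lambda\subset P$ and $R>0$, define
\[
\ZZ(\Lambda,R)=\{\la+i\xi:\ \la\in\Lambda,\ \xi\in E_{\Phi(\la)},\ |\xi|\leq R\},\qquad\Lambda'=\tfrac12(\Lambda+\Lambda)\supseteq\Lambda .
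\]
If $z,z'\in\ZZ(\Lambda,R)$, then $|e_z|\leq W$ and $(z+\bar z')/2\in\ZZ(\Lambda',R)$. For a complex measure $\mu$ on such a set, $\|\mu\|$ is its total variation, and
\[
G_\mu=\int e_z\,d\mu(z),\qquad h_\mu=\int e_{z/2}\,d\mu(z).
\]

\begin{lemma}[Restriction to a face]\label{lm:faces}
Let $\Phi$ be a face.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $F=\sum_{\alpha\in\A}c_\alpha e_\alpha\geq\eps W$, then $F_\Phi:=\sum_{\alpha\in\A\cap\Phi}c_\alpha e_\alpha\geq\eps W_\Phi$.
\item Let $\mu$ be a measure on $\ZZ(\Lambda,R)$ and $\mu_\Phi$ its restriction to $\{\re z\in\ri\Phi\}$. Then $|G_{\mu_\Phi}|\leq C\|G_\mu\|_WW_\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $v$ such that $\la\mapsto v^\top\la$ attains its maximum $a$ over $P$ exactly on $\Phi$. Then $v\perp E_\Phi$. Let $z$ belong to $\A$ or to $\ZZ(\Lambda,R)$. As $t\to\infty$, the function $e^{-at}e_z(x+tv)$ stays equal to $e_z(x)$ if $\re z\in\Phi$, and tends to $0$ otherwise. Passing to the limit gives (a), and also $|\sum_{\Phi'\subseteq\Phi}G_{\mu_{\Phi'}}|\leq\|G_\mu\|_WW_\Phi$. Induction on $\dim\Phi$ gives (b).
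\end{proof}

\section{Approximation with complex base points}\label{app:complex}

\subsection{Regularized cubics}

The exponent $4$ comes from the next lemma, a polynomial counterpart of the Fefferman--Phong decomposition \cite{fp78}. A related statement, with a threshold that depends on the coefficients, is in \cite{cz26}. We need a uniform one.

\begin{lemma}\label{lm:cubic}
For each $s$ there is $C_s$ with the following property. If $T$ is a polynomial of degree at most $3$ on $\R^s$ and $T+|u|^4\geq0$, then $T+C_s|u|^4$ is a sum of squares of quadratic polynomials.
\end{lemma}
\begin{proof}
Let $q=T+|u|^4$, let $H>0$, and let $u_0$ minimize $q+H|u|^4$. By (F1) we may add a small constant to $T$, so we assume that the minimum $\mu$ is positive. Replacing $T$ by $\mu^{-1}T(\mu^{1/4}\,\cdot)$, we assume $\mu=1$. Expand in homogeneous parts,
\[
q(u_0+v)=q_0+q_1(v)+q_2(v)+q_3(v)+|v|^4,\qquad0\leq q_0\leq1 .
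\]
Non-negativity at $v$ and $-v$ gives $|q_1+q_3|\leq1+q_2+|v|^4$. Taking $|v|=1$ shows that $q_2\geq-2|v|^2$. After a rotation, $q_2+3|v|^2=\sum_i\sigma_i^2v_i^2$ with $\sigma_1\geq\dots\geq\sigma_s\geq1$.

Let $v$ be a unit vector with $v_1=\dots=v_{i-1}=0$. Then $|tq_1(v)+t^3q_3(v)|\leq1+\sigma_i^2t^2+t^4$ for all $t$. Using $t=\sigma_i$ and $t=2\sigma_i$ to eliminate $q_1(v)$, we get $|q_3(v)|\leq5\sigma_i$. So the monomials of $q_3$ whose smallest index is $i$ have coefficients $O(\sigma_i)$. Hence $q_3=2\sum_i\sigma_iv_iB_i(v)$, for quadratic forms $B_i$ whose coefficients are bounded in terms of $s$ alone.

The terms of degree at least two in $|u_0+v|^4$ add up to
\[
\tfrac13|v|^4+\tfrac23\big(|v|^2+3u_0^\top v\big)^2+2\big(|u_0|^2|v|^2-(u_0^\top v)^2\big),
\]
and the last term is a sum of squares by Lagrange's identity. At $u_0$, the polynomial $q+H|u|^4$ has value $1$ and gradient $0$. It is therefore a sum of squares plus
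\[
\sum_i(\sigma_iv_i+B_i)^2+\big(1-\tfrac32|v|^2\big)^2+\Big[\big(\tfrac H3-\tfrac54\big)|v|^4-\sum_iB_i^2\Big].
\]
The form $|v|^4$ has a positive definite Gram matrix in the quadratic monomials. So the bracket is a sum of squares once $H$ is large in terms of $s$.
\end{proof}

\subsection{The approximate representation}

\begin{proposition}\label{prop:complex}
There are a finite set $\Lambda$ with $\A\subseteq\Lambda\subseteq P$ and constants $C_0,K\geq1$ such that the following holds for all large $R$. If $F=\sum_{\alpha\in\A}c_\alpha e_\alpha$ satisfies $|c_\alpha|\leq2$ and $F\geq C_0R^{-4}W$, then there are finitely many measures $\mu_j$ on $\ZZ(\Lambda,R)$ with
\[
\sum_j\|\mu_j\|^2\leq R^K,\qquad\Big\|F-\sum_j|h_{\mu_j}|^2\Big\|_W\leq R^{-d-6}.
\]
\end{proposition}
\begin{proof}
Set $\delta=R^{-d-7}$.

\paragraph{Step 1. A partition of unity}
Fix smooth functions $\chi_0,\chi_1\geq0$ on $\R$ with $\chi_0^2+\chi_1^2=1$, $\chi_1=0$ on $(-\infty,1]$ and $\chi_0=0$ on $[2,\infty)$. For $S\subseteq\A$ let
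\[
\varphi_S=\prod_{\alpha\in S}\chi_1\Big(\frac{e_\alpha}{\delta W}\Big)\prod_{\alpha\in\A\setminus S}\chi_0\Big(\frac{e_\alpha}{\delta W}\Big).
\]
Then $\sum_S\varphi_S^2=1$, and $\varphi_\emptyset=0$ for large $R$. Fix $S\neq\emptyset$, let $b$ be its barycenter, and let $\Phi=\Phi(b)$, which contains $S$. Since $b\in\ri\Phi$, we have $W(x)/e_b(x)\geq e^{c|x_\Phi|}$. Hence, wherever $\varphi_S(x)\neq0$,
\begin{equation}\label{eq:support}
e_b(x)\geq\delta W(x),\qquad|x_\Phi|\leq Y:=C\log R,\qquad|F(x)-F_\Phi(x)|\leq C\delta W(x).
\end{equation}

\paragraph{Step 2. Squares on one face}
The functions $\tilde F=e_{-b}F_\Phi$ and $\tilde W=e_{-b}W_\Phi$ depend only on $x_\Phi$, and we regard them as functions on $E_\Phi\cong\R^s$. By Lemma~\ref{lm:faces}, $\tilde F\geq C_0R^{-4}\tilde W$. If $s=0$, then $\tilde F$ is the square of a bounded constant, which we take as the only function $g_j$ below. Assume $s\geq1$.

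Fix a real Schwartz function $\psi_0\neq0$ with frequencies in $\{|\xi|\leq1/4\}$, and a real smooth function $\psi_1$ supported in the unit ball with $\psi_1(0)=1$. Let $\psi(u)=a_R\psi_0(Ru)\psi_1(u)$, normalized so that $\int\psi^2=1$. Then $0<a_R\leq CR^{s/2}$ and $\int\psi(u)^2|u|^4du\leq CR^{-4}$.

Denote by $T_yG(u)$ the third-order Taylor polynomial of $u\mapsto G(y+u)$ at $0$. Let $G\geq0$ be a combination of the $e_{\alpha-b}$, $\alpha\in\A\cap\Phi$, with coefficients in $[-3,3]$. Its derivatives of order at most four are $O(\tilde W(y))$ on the unit ball around $y$. Hence $T_yG(u)+C\tilde W(y)|u|^4\geq0$, by Taylor's formula for $|u|\leq1$ and directly for $|u|\geq1$. By Lemma~\ref{lm:cubic}, there is a constant $C_1$, independent of $G$ and $y$, such that
\[
Q_y(u)=T_yG(u)+C_1\tilde W(y)|u|^4
\]
is a sum of squares of quadratics.

For $\gamma=\alpha-b$, the substitution $u=x-y$ gives
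\[
\int\psi(x-y)^2\,T_ye_\gamma(x-y)\,dy=m_\gamma e_\gamma(x),\qquad\int\psi(x-y)^2|x-y|^4e_\gamma(y)\,dy=m'_\gamma e_\gamma(x),
\]
where $m_\gamma=\int\psi(u)^2e^{-\gamma^\top u}\sum_{l\leq3}(\gamma^\top u)^l/l!\,du=1+O(R^{-4})$ and $m'_\gamma=O(R^{-4})$. We choose $G$ with coefficients $(c_\alpha-C_1m'_\gamma)/m_\gamma=c_\alpha+O(R^{-4})$. They lie in $[-3,3]$, and $G\geq0$ if $C_0$ is large enough. With this choice,
\[
\tilde F(x)=\int\psi(x-y)^2\,Q_y(x-y)\,dy .
\]
For $|x|\leq Y$, only $|y|\leq Y+1$ contributes. The integrand is continuous, so a Riemann sum approximates the integral within $\delta$ on $\{|x|\leq Y\}$. We obtain finitely many functions $g_j(x)=\psi(x-y_j)\,q_j(x-y_j)$, with $q_j$ quadratic, such that
\begin{equation}\label{eq:local}
\Big|\tilde F-\sum_jg_j^2\Big|\leq\delta\ \text{ on }\{|x|\leq Y\},\qquad\sum_j\|q_j\|^2\leq Ce^{CY}\leq R^C.
\end{equation}
Here $\|q\|$ is the $L^2$ norm on the unit ball, and the second bound holds because $Q_y\leq C\tilde W(y)$ on that ball.

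Set $h_{S,j}(x)=\varphi_S(x)\,e_{b/2}(x)\,g_j(x_\Phi)$. By \eqref{eq:support}, \eqref{eq:local} and $e_b\leq W$,
\begin{equation}\label{eq:global}
\Big\|F-\sum_{S,j}h_{S,j}^2\Big\|_W\leq C\delta .
\end{equation}

\paragraph{Step 3. Expanding the partition in exponentials}
Let $t_\alpha=e_{\alpha-b}(x)$ for $\alpha\in\A$, and $|t|_1=\sum_\alpha t_\alpha$. Then $|t|_1\geq1$ everywhere, and $|t|_1\leq1/\delta$ where $\varphi_S\neq0$. So $\varphi_S(x)=H(t)$, where
\[
H(t)=\chi_1(2|t|_1)\,\chi_0(\delta|t|_1)\prod_{\alpha\in S}\chi_1\Big(\frac{t_\alpha}{\delta|t|_1}\Big)\prod_{\alpha\in\A\setminus S}\chi_0\Big(\frac{t_\alpha}{\delta|t|_1}\Big)
\]
is smooth on $[0,\infty)^n$. Let $\vartheta$ be any product of the operators $t_\alpha\partial_{t_\alpha}$. Then $\vartheta H$ is a finite sum of expressions of the same form as $H$, in which each $\chi_i(u)$ is replaced by some $(u\partial_u)^l\chi_i(u)$, multiplied by polynomials in the ratios $t_\alpha/|t|_1$. These polynomials do not depend on $\delta$, and every term vanishes for $|t|_1\leq1/2$. Hence the ordinary derivatives of $\vartheta H$ of order at most $n$ are bounded by $C_\vartheta\delta^{-n}$. The power of $\delta$ does not depend on $\vartheta$.

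Write $H=\sum_{U\subseteq\A}H_U$, with $H_U(t)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}H(t\,\mathbf 1_{U'})$. The function $H_U$ depends only on $(t_\alpha)_{\alpha\in U}$ and vanishes when one of these variables does. The same holds for $\vartheta H_U$. Integrating from $0$ in the variables smaller than one gives
\[
|\vartheta H_U(t)|\leq C_\vartheta\,\delta^{-n}\prod_{\alpha\in U}\min(1,t_\alpha).
\]
Thus $H_U(t)\prod_{\alpha\in U}t_\alpha^{-1/(4n)}$ is a Schwartz function of $(\log t_\alpha)_{\alpha\in U}$, and each of its seminorms is $O(\delta^{-n})$. By Fourier inversion,
\[
\varphi_S\,e_{b/2}=\sum_U\int_{\R^U}e_{z_U(\tau)/2}\,\hat H_U(\tau)\,d\tau,\qquad z_U(\tau)=b+\sum_{\alpha\in U}\big(\tfrac1{2n}+2i\tau_\alpha\big)(\alpha-b),
\]
where $|\hat H_U(\tau)|\leq C_J\delta^{-n}(1+|\tau|)^{-J}$ for every $J$. For $U=\emptyset$ the term is zero, since $H(0)=0$.

The point $\la=\re z_U(\tau)$ is a convex combination with positive weights of $b$ and the points of $U$. So $E_{\Phi(\la)}$ contains both $E_\Phi$ and $\im z_U(\tau)$. We let $\Lambda$ consist of $\A$ and of these points $\la$, for all $S$ and $U$.

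\paragraph{Step 4. Truncating the frequencies}
The function $h_{S,j}$ is the product of $\varphi_Se_{b/2}$ and two factors with frequencies in $E_\Phi$. The factor $a_R\psi_0(R(x_\Phi-y_j))$ has frequencies of norm at most $R/4$, with total mass $O(R^{d/2})$. The factor $(\psi_1q_j)(x_\Phi-y_j)$ has Fourier transform bounded by $C_J\|q_j\|(1+|\xi|)^{-J}$.

Hence $h_{S,j}=h_\mu$ for a measure $\mu$ on $\bigcup_{R'}\ZZ(\Lambda,R')$ of mass at most $CR^{d/2}\delta^{-n}\|q_j\|$. Its mass on $\{|\im z|>R\}$ is at most $C_JR^{-J}$ times this bound. By \eqref{eq:local}, the squares of these bounds sum to at most $R^K$, with $K$ independent of $J$. We restrict each measure to $\ZZ(\Lambda,R)$. Since $|e_{z/2}|^2\leq W$, this changes the left side of \eqref{eq:global} by at most $C_JR^{K-J}$. Taking $J\geq K+d+7$ concludes the proof.
\end{proof}

\section{From complex to real base points}\label{app:real}

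Let $\Gamma_N=P\cap\frac1N\Z^d$. Let $V_N$ be the real span of $\{e_{\la/2}:\la\in\Gamma_N\}$, and let $\Sigma_N$ be the cone of sums of squares of its elements. In this appendix $N$ is a large even integer, and $L$ is a linear functional on the span of $\Sigma_N$ with
\begin{equation}\label{eq:L}
L\geq0\ \text{ on }\Sigma_N,\qquad L(W)=1 .
\end{equation}
We extend $L$ by complex linearity. The form $(g,h)\mapsto L(g\bar h)$ is positive semi-definite on $V_N+iV_N$, so it satisfies the Cauchy--Schwarz inequality. No constant or threshold below depends on $L$.

\subsection{Local extensions of $L$}

The midpoint argument in the next lemma is in the spirit of \cite{rez89,pr19}.

\begin{lemma}\label{lm:bounded}
If $N\geq2d$, then $0\leq L(e_\la)\leq1$ for all $\la\in\Gamma_N$.
\end{lemma}
\begin{proof}
The lower bound holds since $e_\la=e_{\la/2}^2$. It gives $L(e_\alpha)\leq1$ for $\alpha\in\A$.

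Every $\la\in\Gamma_N$ that is not a vertex of $P$ is the midpoint of two distinct points of $\Gamma_N$. To see this, write $\la$ as a convex combination of at most $d+1$ vertices. If two vertices $\alpha,\alpha'$ have weight at least $1/N$, take $\la\pm(\alpha-\alpha')/N$. Otherwise one vertex $\alpha$ has weight at least $1/2$, and we take $\alpha$ and $2\la-\alpha$.

For such a pair $\la',\la''$, the sum $e_{\la'}+e_{\la''}-2e_\la$ is a square. So if $\la$ maximizes $L(e_\la)$ over $\Gamma_N$, then $\la'$ and $\la''$ do too. An extreme point of the set of maximizers is therefore a vertex of $P$.
\end{proof}

For each face $\Phi$, fix a vertex $\alpha_\Phi$ and a basis $\gamma_1,\dots,\gamma_s$ of the lattice $E_\Phi\cap\Z^d$. We use the coordinates $z=\alpha_\Phi+\sum_rt_r\gamma_r$, $t\in\C^s$, in which $\Gamma_N\cap\Phi$ consists of the points of $\Phi$ with $t\in\frac1N\Z^s$. A {\em box} is a subset of $\ri\Phi$ that is a product of compact intervals of positive length in these coordinates. For a vertex, the box is the vertex itself.

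\begin{lemma}[Interpolation on a box]\label{lm:box}
Let $B$ be a box. For large $N$ there are maps $L_B$ and $v_B$, entire in the coordinates $t$, with values in $\C$ and in $V_N+iV_N$, such that $v_B(\bar z)=\overline{v_B(z)}$ and
\begin{gather*}
L_B(\la)=L(e_\la)\ \text{ for }\la\in B\cap\Gamma_N,\qquad v_B(\la)=e_{\la/2}\ \text{ for }\la\in B\cap\Gamma_{N/2},\\
|L_B(z)|\leq CN^d\quad\text{and}\quad L(|v_B(z)|^2)\leq CN^{2d}\qquad\text{for }\re z\in B .
\end{gather*}
\end{lemma}
\begin{proof}
The case $s=0$ is trivial. Let $M\in\{N,N/2\}$. Enlarge each side of $B$ to the smallest interval $[t^-,t^+]$ with endpoints in $\frac1M\Z$. For large $N$, the enlarged box lies in $\Phi$.

Consider one side and set $\omega(u)=e^{t^-u}+e^{t^+u}$. The vectors $(e^{tu}/\omega(u))_t$, indexed by $t\in[t^-,t^+]\cap\frac1M\Z$, are bounded and span the whole space as $u$ ranges over $\R$. Choose nodes $u_l$ for which these vectors form a basis whose determinant is, in absolute value, at least half the supremum. By Cramer's rule, there are real combinations $\ell_l$ of the functions $e^{tu}$, with $|\ell_l|\leq2\omega$, such that
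\begin{equation}\label{eq:interp}
e^{tu}=\sum_l\frac{e^{tu_l}}{\omega(u_l)}\,\ell_l(u)\qquad\text{for }t\in[t^-,t^+]\cap\tfrac1M\Z .
\end{equation}
The right side is entire in $t$, and its coefficients have modulus at most one when $\re t\in[t^-,t^+]$.

Let $I_M(z)$ be the function of $x$ obtained by multiplying $e_{\alpha_\Phi}(x)$ by the right sides of \eqref{eq:interp} at $(t,u)=(t_r,\gamma_r^\top x)$, for $r=1,\dots,s$. Then $I_M(\la)=e_\la$ for $\la\in B\cap\Gamma_M$. For $\re z\in B$, the function $I_M(z)$ is a combination, with coefficients of modulus at most one, of at most $CN^d$ functions
\[
\ell=e_{\alpha_\Phi}\prod_r\ell_{r,l_r}(\gamma_r^\top\cdot).\qquad\text{Put also}\qquad\Omega=e_{\alpha_\Phi}\prod_r2\omega_r(\gamma_r^\top\cdot).
\]
Both $\Omega+\ell$ and $\Omega-\ell$ are non-negative combinations of the products $e_{\alpha_\Phi}\prod_r(2\omega_r\pm\ell_{r,l_r})$, with independent signs. By (F2), they belong to $\Sigma_M$.

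For $M=N$, Lemma~\ref{lm:bounded} gives $|L(\ell)|\leq L(\Omega)\leq4^d$, and we set $L_B(z)=L(I_N(z))$. For $M=N/2$, note that midpoints of points of $\Gamma_{N/2}$ lie in $\Gamma_N$. So the product $(\Omega+\ell)(\cdot/2)\,(\Omega-\ell)(\cdot/2)$ belongs to $\Sigma_N$, and $L(\ell(\cdot/2)^2)\leq L(\Omega(\cdot/2)^2)\leq16^d$. We set $v_B(z)=I_{N/2}(z)(\cdot/2)$ and conclude by the triangle inequality.
\end{proof}

The next lemma shows that identities valid on the grid persist, with a negligible error, up to imaginary parts of order $\log N$.

\begin{lemma}[Functions vanishing on a grid]\label{lm:grid}
Let $B\subset\R^s$ be a product of compact intervals and $B'$ a compact subset of its interior. There is $c>0$ such that the following holds for large $N$. If $D$ is entire, vanishes on $B\cap\frac2N\Z^s$, and satisfies $|D|\leq N^{3d}$ on $B+i\R^s$, then
\[
|D(\la+i\xi)|\leq e^{-N^{1/3}}\qquad\text{for }\la\in B',\ |\xi|\leq c\log N .
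\]
\end{lemma}
\begin{proof}
Choose $\sigma>0$ with $B'+[-\sigma,\sigma]^s\subseteq B$. The change of variables $w_r=\tan(\pi(t_r-\la_r)/(4\sigma))$ turns $D$ into a function on the unit polydisc, bounded by $N^{3d}$. With $c=\sigma/\pi$, the image $w$ of $\la+i\xi$ satisfies
\[
1-|w_r|^2=\cosh^{-2}\big(\pi\xi_r/(4\sigma)\big)\geq N^{-1/2}.
\]
In each coordinate, at least $\sigma N/3$ grid points are sent to points $a\in[-\frac12,\frac12]$. For each of them, $1-|\frac{w_r-a}{1-aw_r}|^2\geq\frac13(1-|w_r|^2)$. The Blaschke product $\Pi_r$ with these zeros thus satisfies $|\Pi_r(w_r)|^2\leq e^{-\sigma\sqrt N/9}$.

In the Hardy space $H^2$ of the disc, the reproducing kernels at the zeros of $\Pi_r$ span $(\Pi_rH^2)^\perp$. The projection of the normalized kernel at $w_r$ on this subspace has squared norm $1-|\Pi_r(w_r)|^2$. In $H^2$ of the polydisc, $D$ is orthogonal to the tensor product of these subspaces, because it vanishes on the product of the zero sets. Therefore
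\[
|D(w)|^2\leq N^{6d}\,\frac{1-\prod_r(1-|\Pi_r(w_r)|^2)}{\prod_r(1-|w_r|^2)}\leq s\,N^{6d+s/2}e^{-\sigma\sqrt N/9}.\qedhere
\]
\end{proof}

\subsection{A global extension of $L$}

\begin{proposition}\label{prop:extension}
Let $\Lambda$ be finite with $\A\subseteq\Lambda\subseteq P$, and let $K>0$. There is $c_0>0$ such that the following holds for all large even $N$, with $R=c_0\log N$. For every $L$ as in \eqref{eq:L}, there is a continuous function $\hat L$ on $\ZZ(\Lambda',R)$ such that:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $\hat L(\alpha)=L(e_\alpha)$ for $\alpha\in\A$.
\item $\re\iint\hat L\big(\frac{z+\bar z'}2\big)\,d\mu(z)\,d\bar\mu(z')\geq-R^{-K}\|\mu\|^2$ for every measure $\mu$ on $\ZZ(\Lambda,R)$.
\item $|\int\hat L\,d\mu|\leq R^{d+1}\|G_\mu\|_W+R^{-K}\|\mu\|$ for every measure $\mu$ on $\ZZ(\Lambda',R)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lm:grid} to finitely many boxes, and products of two boxes, which depend only on $\A$, $\Lambda$ and $K$. We take $c_0$ so small that each application covers all imaginary parts of norm at most $4R$ in each argument.

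For $\la\in\Lambda'$, fix a box $B_\la\subseteq\ri\Phi(\la)$ centered at $\la$. Define $\hat L(z)=L_{B_\la}(z)$ when $\re z=\la$. Then (a) holds by Lemma~\ref{lm:box}.

\paragraph{Step 1. Positivity}
Let $\la,\la'\in\Lambda$ have midpoint $\la''$. The face $\Phi(\la'')$ contains $\Phi(\la)$ and $\Phi(\la')$, so we can define
\begin{equation}\label{eq:D}
D(z,z')=L\big(v_{B_\la}(z)\,v_{B_{\la'}}(z')\big)-L_{B_{\la''}}\big(\tfrac{z+z'}2\big).
\end{equation}
Restrict $\re z$ and $\re z'$ to smaller boxes around $\la$ and $\la'$, whose midpoints lie in $B_{\la''}$. There $D$ vanishes on $\Gamma_{N/2}\times\Gamma_{N/2}$, and $|D|\leq CN^{2d}$ by Lemma~\ref{lm:box} and Cauchy--Schwarz. By Lemma~\ref{lm:grid}, $|D|\leq e^{-N^{1/3}}$ at the points of $\ZZ(\Lambda,R)^2$ with real part $(\la,\la')$. Hence the double integral in (b) is within $e^{-N^{1/3}}\|\mu\|^2$ of
\[
L\Big(\Big|\int v_{B_{\re z}}(z)\,d\mu(z)\Big|^2\Big)\geq0 .
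\]
This proves (b).

The same argument improves the bound on $L_B$ for any fixed box $B$ in a face $\Phi$. Let $\frac12B$ be the concentric box with half the sides. Let $z=\la+i\xi$, with $\la\in\frac12B\cap\Gamma_N$, $\xi\in E_\Phi$ and $|\xi|\leq4R$. We use \eqref{eq:D} with all three boxes equal to $B$, at $(z,z)$ and at $(z,\bar z)$. Together with Lemma~\ref{lm:bounded}, this gives
\begin{equation}\label{eq:LB}
|L_B(z)|\leq|L(v_B(z)^2)|+o(1)\leq L(|v_B(z)|^2)+o(1)=L(e_\la)+o(1)\leq2 .
\end{equation}

\paragraph{Step 2. A density for each box}
Fix a face $\Phi$ of dimension $s\geq1$. In this step and the next, the variables $y,\xi,\tau$ range over $E_\Phi$. Define the entire cutoff
\[
\Psi(z)=\pi^{-s/2}\int_{|\tau|\leq2R}\exp\big((z-\alpha_\Phi-i\tau)^\top(z-\alpha_\Phi-i\tau)\big)\,d\tau .
\]
Integrating over all $\tau$ would give the constant $1$. For $z=\la+i\xi$ with $\la\in\Phi$, the integrand has modulus at most $Ce^{-|\xi-\tau|^2}$. Therefore
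\begin{equation}\label{eq:Psi}
|\Psi|\leq C,\qquad|\Psi-1|\leq Ce^{-R^2/2}\ \text{ if }|\xi|\leq R,\qquad|\Psi|\leq Ce^{-|\xi|^2/8}\ \text{ if }|\xi|\geq4R .
\end{equation}
For a box $B\subset\ri\Phi$ with center $\la_B$, let
\[
\nu_B(y)=(2\pi)^{-s}\int(L_B\Psi)(\la+i\xi)\,e_{-\la-i\xi}(y)\,d\xi .
\]
By Cauchy's theorem, this does not depend on $\la\in B$. The range $|\xi|\geq4R$ contributes at most $CN^de^{-R^2}e_{-\la}(y)$, and $N^d=e^{O(R)}$. With \eqref{eq:LB}, we get $|\nu_B|\leq CR^se_{-\la}$ for all $\la\in\frac12B\cap\Gamma_N$. For large $N$, the convex hull of these points contains a ball around $\la_B$ of a radius $\sigma_B>0$ that depends only on $B$. This and Fourier inversion give
\begin{equation}\label{eq:nu}
|\nu_B(y)|\leq CR^se_{-\la_B}(y)\,e^{-\sigma_B|y|},\qquad\int e_z(y)\,\nu_B(y)\,dy=L_B(z)\Psi(z)\quad\text{for }z\in\la_B+iE_\Phi .
\end{equation}

\paragraph{Step 3. One density for each face}
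Suppose that the interiors of two boxes $B,B'\subset\ri\Phi$ share a point $\la$. The difference $L_B-L_{B'}$ vanishes on $B\cap B'\cap\Gamma_N$, so Lemma~\ref{lm:grid} applies to it. Computing both densities at this $\la$ and using \eqref{eq:Psi}, we find
\begin{equation}\label{eq:overlap}
|\nu_B(y)-\nu_{B'}(y)|\leq Ce^{-R^2/2}\qquad\text{for }|y|\leq R .
\end{equation}
Any two boxes in $\ri\Phi$ are joined by a finite chain of boxes that overlap in this way. So \eqref{eq:overlap} holds for any two fixed boxes.

Fix $\sigma>0$ with $\sigma\leq\sigma_{B_\la}$ for all $\la\in\Lambda'\cap\ri\Phi$. Let $K'=(K+d+1)/\sigma$ and $Y=K'\log R$, and let $\nu$ be the density of any one fixed box. Apply \eqref{eq:Psi}, \eqref{eq:nu} and \eqref{eq:overlap} with $B=B_{\re z}$. For $z\in\ZZ(\Lambda',R)$ with $\re z\in\ri\Phi$, we obtain
\begin{equation}\label{eq:represent}
\Big|\hat L(z)-\int_{|y|\leq Y}e_z(y)\,\nu(y)\,dy\Big|\leq CR^sY^se^{-\sigma Y}+e^{-R^2/4}\leq R^{-K}.
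\end{equation}
Next, for each $\alpha\in\A\cap\Phi$, fix a box whose center is within $1/(2K')$ of $\alpha$. Applying \eqref{eq:nu} and \eqref{eq:overlap} to this box gives $e_\alpha|\nu|\leq CR^se^{Y/(2K')}=CR^{s+1/2}$ on $\{|y|\leq Y\}$. Hence
\begin{equation}\label{eq:mass}
\int_{|y|\leq Y}W_\Phi(y)\,|\nu(y)|\,dy\leq CR^{s+1/2}Y^s=o(R^{d+1}).
\end{equation}

\paragraph{Step 4. Summing over the faces}
Write $\mu=\sum_\Phi\mu_\Phi$ as in Lemma~\ref{lm:faces}. By that lemma, \eqref{eq:represent} and \eqref{eq:mass},
\[
\Big|\int\hat L\,d\mu_\Phi\Big|\leq\int_{|y|\leq Y}|G_{\mu_\Phi}|\,|\nu|\,dy+R^{-K}\|\mu_\Phi\|\leq o(R^{d+1})\|G_\mu\|_W+R^{-K}\|\mu_\Phi\| .
\]
For a vertex $\Phi=\{\alpha\}$, the left side is at most $|\mu(\{\alpha\})|\leq C\|G_\mu\|_W$. Summing over all faces gives (c).
\end{proof}

\subsection{Proof of Thm.~\ref{thm:upper}}

If $p$ has margin $\eps$, then $F_p$ has coefficients in $[-1,1]$ and $F_p\geq\eps\min_\alpha k_{2\eta}(0,\alpha)\,W$. By Lemma~\ref{lm:dictionary}, Thm.~\ref{thm:upper} follows from the next statement.

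\begin{theorem}\label{thm:sos}
There is $C$, depending only on $\A$, such that the following holds for $\eps\in(0,1]$. If $F=\sum_{\alpha\in\A}c_\alpha e_\alpha$ has $|c_\alpha|\leq1$ and $F\geq\eps W$, then $F\in\Sigma_N$ for every even $N\geq\exp(C\eps^{-1/4})$.
\end{theorem}
\begin{proof}
Take $\Lambda,C_0,K$ from Prop.~\ref{prop:complex}. Take $c_0$ from Prop.~\ref{prop:extension}, applied with $\Lambda$ and $K+5$. If $C$ is large, then $R=c_0\log N$ is large enough for both propositions, and $C_0R^{-4}\leq\eps/2$.

By (F1) and the separation theorem, it suffices to show that $L(F)\geq0$ for every functional $L$ that is non-negative on $\Sigma_N$. If $L(W)=0$, then every $L(e_\alpha)$ vanishes, and so does $L(F)$. We may therefore assume \eqref{eq:L}.

Apply Prop.~\ref{prop:complex} to $F_0=F-\frac\eps2W$. Let $\pi_j$ be the image of $\mu_j\otimes\bar\mu_j$ under $(z,z')\mapsto(z+\bar z')/2$, so that $G_{\pi_j}=|h_{\mu_j}|^2$. Let $\pi_0$ be the measure on $\A$ with $G_{\pi_0}=F_0$, and let $\mu=\pi_0-\sum_{j\geq1}\pi_j$. Then $\|\mu\|\leq2R^K$ and $\|G_\mu\|_W\leq R^{-d-6}$. By (a), (b) and (c),
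\[
L(F_0)=\sum_{j\geq1}\re\int\hat L\,d\pi_j+\re\int\hat L\,d\mu\ \geq\ -R^{-5}-3R^{-5}.
\]
Hence $L(F)\geq\eps/2-4R^{-5}\geq0$.
\end{proof}

\section{The lower bound}\label{app:lower}

\subsection{A logarithmic Bernstein inequality}

\begin{lemma}\label{lm:bernstein}
Let $a>0$ and $\ell\in\N$. There is $C\geq2$, depending only on $a$ and $\ell$, with the following property. Let $h(t)=\sum_{j=1}^mb_je^{\la_jt}$ with real $b_j,\la_j$, and let $R\geq C\log(2m)$. If
\[
|h(t)|\leq(R^{-1}+|t|)^\ell e^{a|t|}\qquad\forall t\in\R,
\]
then $|h^{(\ell+1)}(0)|\leq CR$.
\end{lemma}
\begin{proof}
We may assume that the $\la_j$ are distinct and the $b_j$ are non-zero. The growth bound then forces $|\la_j|\leq a$. We work in the strip $|\re\zeta|\leq2a$.

\paragraph{Step 1. A function vanishing at the exponents}
Let $\theta=\pi/(6a)$. In the strip, $\re\cos\theta\zeta\geq\frac14e^{\theta|\im\zeta|}$. Let
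\[
\Pi(\zeta)=\prod_{j=1}^m\frac{\cos\theta\zeta-\cos\theta\la_j}{\cos\theta\zeta+\cos\theta\la_j}.
\]
Each factor has modulus at most one and differs from one by at most $8e^{-\theta|\im\zeta|}$. So $\Pi(\la_j)=0$ and $|1-\Pi|\leq\min(2,\,8me^{-\theta|\im\zeta|})$.

\paragraph{Step 2. A low-pass filter}
Fix a Schwartz function $\Theta_0$ such that $\hat\Theta_0(\tau)=\int e^{i\tau t}\Theta_0(t)\,dt$ equals $1$ on $[-2,2]$. Let $\Theta(t)=R\,\Theta_0(Rt)\,e^{-t^2}$. Its Laplace transform is
\[
\Psi(\zeta)=\int e^{\zeta t}\Theta(t)\,dt=\frac1{2\sqrt\pi}\int\hat\Theta_0(\tau/R)\,e^{(\zeta-i\tau)^2/4}\,d\tau .
\]
In the strip, $|\Psi|\leq C$, and $|1-\Psi|\leq Ce^{-R^2/8}$ when $|\im\zeta|\leq R$.

\paragraph{Step 3. A formula for the derivative}
Let $H(\zeta)=\zeta^{\ell+1}(1-\Pi(\zeta))(1-\Psi(\zeta))$. We may assume $m\leq e^{\theta R/2}$. Using Step~2 for $|\im\zeta|\leq R$ and Step~1 otherwise, we get $|H(\zeta)|\leq Ce^{-\theta|\im\zeta|/4}$ in the strip. By Fourier inversion and a shift of the contour to $\re\zeta=\pm2a$, there is a function $g$ with $|g(t)|\leq Ce^{-2a|t|}$ and $H(\zeta)=\int e^{\zeta t}g(t)\,dt$ for $|\re\zeta|<2a$.

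Since $\Pi(\la_j)=0$, we have $\la_j^{\ell+1}=\la_j^{\ell+1}\Psi(\la_j)+H(\la_j)$ for every $j$. By linearity,
\[
h^{(\ell+1)}(0)=(-1)^{\ell+1}\int h(t)\,\Theta^{(\ell+1)}(t)\,dt+\int h(t)\,g(t)\,dt .
\]
The second integral is $O(1)$. The first is $O(R)$, because $|h(t)|\leq R^{-\ell}(1+R|t|)^\ell e^{a|t|}$ and $|\Theta^{(\ell+1)}(t)|\leq CR^{\ell+2}(1+R|t|)^{-\ell-2}e^{-a|t|}$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}

For $d>3$ we use the example for $d=3$ and restrict all functions to $\R^3\times\{0\}$. So it suffices to treat the two cases
\begin{align*}
(d,\ell)=(3,2):&\qquad M(v)=1+v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2-4v_1v_2v_3,\\
(d,\ell)=(2,3):&\qquad M(v)=1+v_1^4v_2^2+v_1^2v_2^4-3v_1^2v_2^2 .
\end{align*}
Both polynomials have degree $2\ell$, and are non-negative by the arithmetic-geometric inequality.

\paragraph{Step 1. The polynomial obstruction}
We recall why no polynomial $q\neq0$ satisfies $q^2\leq\kappa M$. The Newton polytope of such a $q$ lies in half that of $M$. So $q$ is a combination of $1,v_1v_2,v_2v_3,v_3v_1$ in the first case, and of $1,v_1v_2,v_1^2v_2,v_1v_2^2$ in the second. Moreover, $q$ vanishes on the zeros of $M$ in $\{\pm1\}^d$. These form a group of order four, and the four monomials are its characters. Hence $q=0$.

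Let $M_\tau=M+\tau(1+|v|^2)^\ell$. There is $\tau\in(0,1]$ such that no sum of squares of polynomials lies between $M_\tau/\kappa$ and $\kappa M_\tau$. Otherwise, by (F1), a limit point as $\tau\to0$ would be a sum of squares that is bounded by $\kappa M$ and positive at the origin. We fix such a $\tau$.

\paragraph{Step 2. The mixture}
For $\rho\in(0,1]$, let
\[
F_\rho(x)=\rho^{2\ell}M_\tau\big(u(x)/\rho\big),\qquad u(x)=(e^{x_1}-1,\dots,e^{x_d}-1).
\]
This is a polynomial of degree $2\ell$ in the $e^{x_i}$, with coefficients bounded uniformly in $\rho$. So its exponents lie in $\A$. It is between $\tau(\rho^2+|u|^2)^\ell$ and $C(\rho^2+|u|^2)^\ell$, which gives
\begin{equation}\label{eq:Frho}
c\,\rho^{2\ell}\sum_{\alpha\in\A}e_\alpha(x)\ \leq\ F_\rho(x)\ \leq\ C(\rho+|x|)^{2\ell}e^{2\ell|x|}.
\end{equation}
By \eqref{eq:Fp}, a fixed multiple of $F_\rho$ equals $F_p$ for a mixture $p$ with margin $\eps=c'\rho^{2\ell}$.

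Let $m_\rho$ be the least $m$ for which some sum of squares on $m$ points lies between $F_\rho/\kappa$ and $\kappa F_\rho$. By Lemma~\ref{lm:dictionary}, it remains to prove that $\liminf_{\rho\to0}\rho\log(2m_\rho)>0$.

\paragraph{Step 3. Rescaling at the origin}
Suppose instead that $\rho\log(2m_\rho)\to0$ along a sequence. Let $R=C\log(2m_\rho)$, with the constant of Lemma~\ref{lm:bernstein} for $a=\ell$. Then $R\geq1$ and $R\rho\to0$. Write the sum of squares as $|h|^2$, where $h$ is a vector of exponential sums that share $m_\rho$ exponents.

Let $|x|\leq1/R$, and let $\theta$ and $\omega$ be unit vectors. The function $t\mapsto\omega^\top h(x+t\theta)$ is a sum of at most $m_\rho$ real exponentials. Once $\rho\leq1/R$, it is bounded by $C(R^{-1}+|t|)^\ell e^{\ell|t|}$, by \eqref{eq:Frho}. Applying Lemma~\ref{lm:bernstein} and taking the supremum over $\omega$ gives $|\partial_\theta^{\ell+1}h(x)|\leq CR$. The constant does not depend on the number of components of $h$.

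By Taylor's formula along rays, there is a vector $q_\rho$ of polynomials of degree at most $\ell$ with
\[
|\rho^{-\ell}h(\rho v)-q_\rho(v)|\leq CR\rho\,|v|^{\ell+1}\qquad\text{for }|v|\leq1/(R\rho).
\]
The right side tends to zero, and $\rho^{-2\ell}F_\rho(\rho v)\to M_\tau(v)$, both locally uniformly. So the polynomials $|q_\rho|^2$, of degree at most $2\ell$, are locally bounded. By (F1), a subsequence converges to a sum of squares, which lies between $M_\tau/\kappa$ and $\kappa M_\tau$. This contradicts Step~1.\qed

\section{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Lemma~\ref{lm:dictionary}]
Let $f$ have kernel parameter $\eta'$ and satisfy \eqref{eq:sandwich}. Consider the line in the $i$-th coordinate direction through a point where $p\neq0$, with parameter $t$. On it, $p$ and $f$ are non-zero exponential sums multiplied by $e^{-2\eta_it^2}$ and $e^{-2\eta'_it^2}$ respectively. Letting $t\to\infty$ forces $\eta'_i=\eta_i$.

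Next, $k_\eta(x_j,x)=k_\eta(0,x)\,k_\eta(0,x_j)\,e_{x_j/2}(4\eta x)$. By diagonalizing $A$, we see that the models $f(x;A,X,\eta)$ are exactly the functions $k_{2\eta}(0,x)\,G(4\eta x)$ with $G$ a sum of squares on $X$. The claim follows from \eqref{eq:Fp}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lift}]
Multiplying by an exponential does not change $\sq$. So $\mm(p)=\sq(F)$, where $F=e_{-\alpha_0}F_p$. Since $F(x)=F_p^\sharp(\mathsf G^\top x)$, substitution gives $\sq(F)\leq\sq(F_p^\sharp)$.

Conversely, let $F$ be a sum of squares on $\la_1,\dots,\la_m$. Let $V$ be the $\Q$-span of these points and of the columns of $\mathsf G$. The columns are independent over $\Q$, so some $\Q$-linear map $\pi:V\to\Q^r$ sends them to the standard basis. Distinct exponentials are linearly independent. Hence $e_\la\mapsto e_{\pi(\la)}$ extends to an algebra homomorphism on the exponential sums with exponents in $V$. It sends $F$ to $F_p^\sharp$, which is thus a sum of squares on $\pi(\la_1),\dots,\pi(\la_m)$.

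Now (a) is immediate, and (b) follows from Thm.~\ref{thm:sos} after scaling. In case (c), the differences $\alpha-\alpha_0$ are themselves a basis. The lift is then $c_{\alpha_0}+\sum_{\alpha\neq\alpha_0}c_\alpha e^{y_\alpha}$ in independent variables, which is non-negative only if all coefficients are. The converse holds with a diagonal matrix $A$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:division}]
The Choi--Lam polynomial satisfies
\[
(v_1^2+v_2^2)\,M=\big(v_3(v_1^2+v_2^2)-2v_1v_2\big)^2+v_1^2(1-v_2^2)^2+v_2^2(1-v_1^2)^2 .
\]
So $(v_1^2+v_2^2)M_\tau$ is a sum of squares of cubics. Let $G=(e^{x_1}-1)^2+(e^{x_2}-1)^2$, a sum of squares on $3$ points. Then $GF_\rho$ is a sum of squares of cubic polynomials in $e^{x_1},e^{x_2},e^{x_3}$, which involve $20$ monomials. Take $f_1(x)=k_{2\eta}(0,x)\,G(4\eta x)$. Then $f_1p$ is a PSD model with kernel parameter $2\eta$ and $20$ base points. The claims about $p$ are Thms.~\ref{thm:upper} and~\ref{thm:lower}.
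\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:forms}]
Let $\A\subset\N_0^n$ be the set of exponents of degree $D$, and let $F(x)=q(e^{x_1},\dots,e^{x_n})$. Then $F\geq\eps(\sum_ie^{x_i})^D\geq\eps W$, so $F\in\Sigma_N$ by Thm.~\ref{thm:sos}. Under $e^{x_i}=s_i^{2N}$, each $e_{\la/2}$ with $\la\in\Gamma_N$ becomes the monomial $s^{N\la}$. This proves the first claim.

For the second, let $q$ be the homogenization of the quartic in $e^{x_1},e^{x_2},e^{x_3}$ that defines $F_\rho$, multiplied by a small constant. By \eqref{eq:Frho}, $q\geq c\rho^4$ on the simplex. If $q(s_1^{2N},\dots,s_4^{2N})$ is a sum of squares, then setting the homogenizing variable to one gives $\sq(F_\rho)\leq(4N+1)^3$. Appendix~\ref{app:lower} shows that $\sq(F_\rho)\geq e^{c/\rho}$ for small $\rho$.
\end{proof}

\end{document}
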